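# Bounding and Locating the Influential Parameters of a Probabilistic Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensitivity analysis that covers all parameters and all outputs of a probabilistic network currently takes a propagation per output, and many more if parameters are varied jointly. In this paper, we show that the probability of the evidence limits how many parameters need to be analysed at all. Let $H=\ln(1/\Pr(e))$, and fix an accuracy and a bound on the total shift in log-odds. Any network, whatever its size, then has $O(H)$ conditional distributions, plus $O(1)$ further ones per output, that account for the effect of every joint variation of its parameters. We locate these distributions for all outputs at once with a polylogarithmic number of propagations, however improbable the evidence. The largest effect of any $k$ parameters on each of $m$ outputs can then be approximated in time $\tilde O(T+m(1+H)^k)$, where $T$ is the cost of one propagation. The size bounds are tight up to constant factors, and the exponents in the term $m(1+H)^k$ are optimal under the Strong Exponential Time Hypothesis.

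## 1 INTRODUCTION

The parameters of a probabilistic network are seldom known precisely, and a *sensitivity analysis* serves to reveal which of them deserve attention. A few junction-tree propagations give the effects of all separate parameters on one output, or of one parameter on all outputs [13]. Covering all parameters and all outputs requires a pass for each output, also with automatic differentiation [2]. For joint variation of $k$ out of $N$ conditional distributions there are, moreover, some $N^k$ combinations to inspect per output.

Chan and Darwiche [6] identify the selection of relevant tables as the key problem in such multi-way analyses. Existing selection methods are guided by first derivatives [2, 4, 6], and can miss parameters that act through interaction [3]. Reweighting a posterior sample gives a cheap estimate for any one variation, but leaves the search over all combinations. Even for $k=1$, general methods for correlation search take polynomially more than linear time [12].

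Another line of research seeks bounds that hold in every network, so that parameters can be discarded beforehand [5, 19]. Renooij and Van der Gaag [20] tightened these bounds by exploiting the probability of the evidence, and asked for similar properties of admissible deviations. Their bounds concern one parameter at a time. They leave open how many parameters can be influential together, and whether these can be found without a full analysis.

In this paper, we answer both questions. We prove that the number of parameters that matter, alone or in interaction, is bounded in terms of $\ln(1/\Pr(e))$, independently of the size and structure of the network (Theorem 3.3). We locate them for all outputs simultaneously with polylogarithmically many propagations (Theorem 3.4). For evidence with $\ln(1/\Pr(e))$ polylogarithmic in the network's size, an approximate $k$-way analysis of all outputs thereby costs about as much as one propagation (Theorem 4.1). For much less probable evidence it cannot, unless the Strong Exponential Time Hypothesis fails (Theorem 4.2).

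Our proofs use several ideas from other fields. For separate variation of uniform binary roots, the bound on the number of parameters is essentially Chang's inequality [10]. Meir and Wigderson [15], and Smal and Talebanfard [21], showed that few bits of a string of nearly full entropy can be predicted from other bits. Conditioning on randomly chosen variables is known as pinning [16, 18], and the telescoping argument of Lemma 3.1 is of this type. Random grouping and bitwise decoding are familiar from junta testing and data streams [8, 9]. Our contribution is to show that pinning controls all multi-way sensitivity functions at once, and that it allows group testing at a cost independent of the evidence.

Section 2 introduces our notation. Section 3 bounds the number of influential parameters and shows how to locate them. Section 4 applies these results to sensitivity values, admissible deviations and complete multi-way analyses. Section 5 concludes.

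## 2 SENSITIVITY FUNCTIONS AND PINNING

We consider a network whose variables have at most $v$ values each. A distribution $p(B\mid\pi)$, for a variable $B$ and one combination $\pi$ of values for its parents, is called a *row*. The rows are numbered $1,\dots,N$, with $N\ge2$, and have original distributions $\theta^0_j$. A *variation* $\theta$ assigns a distribution $\theta_j$ to each row. Parameters that are originally zero remain zero, and $b$ ranges over the values with $\theta_j^0(b)>0$. For a set $K$ of rows, $\theta^K$ agrees with $\theta$ on $K$ and with $\theta^0$ elsewhere.

We fix evidence $e$ with $\Pr(e)>0$ and call $H=\ln(1/\Pr(e))$ its *surprisal*. An *output* $a$ is a value of some variable, and $m$ is the number of outputs of interest. The *sensitivity function* of $a$ is $f_a(\theta)=\Pr_\theta(a\mid e)$, with original value $p_a$.

To measure the size of a variation, we define

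$$y_j(b)=\frac{\theta_j(b)}{\theta^0_j(b)}-1,\qquad z_j=\max_b y_j(b)-\min_b y_j(b),\qquad \Gamma(\theta)=\prod_j(1+2z_j).$$

Since $y_j$ has mean zero under $\theta^0_j$, we have $|y_j|\le z_j$. We also use the Chan–Darwiche distance [7] of each row,

$$d_j=\ln\frac{\max_b(1+y_j(b))}{\min_b(1+y_j(b))},\qquad d(\theta)=\sum_j d_j .$$

If one parameter moves from $x_0$ to $x$ and the rest of its row co-varies proportionally, then $z_j=|x-x_0|/(x_0(1-x_0))$, and $d_j$ is the absolute change in log-odds. In general, $\min(1+y_j)\le1\le\max(1+y_j)$ implies

$$\exp(-d_j)\le 1+y_j\le\exp(d_j),\qquad 1+2z_j\le 2\exp(d_j)-1\le\exp(2d_j).\tag{1}$$

As with the response variables of Balke and Pearl [1], we attach to the rows independent random variables $U_j$ with distributions $\theta^0_j$. A variable $B$ takes the value $U_j$ whenever its parents are in the combination of row $j$. The vector $U$ thus determines all variables of the network, with the correct joint distribution. Throughout, $\mathbb E$ denotes expectation with $U$ drawn from its posterior given $e$. For a set $S$ of rows, the likelihood ratio $W_S=\prod_{j\in S}(1+y_j(U_j))$ satisfies

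$$\mathbb E[1_aW_S]=\frac{\Pr_{\theta^S}(a,e)}{\Pr(e)},\qquad \mathbb E[W_S]=\frac{\Pr_{\theta^S}(e)}{\Pr(e)}.\tag{2}$$

To *pin* the rows in $S$ is to replace each of them by the point mass at $U_j$. The pinned network represents the distribution given $U_S=(U_j)_{j\in S}$, and has the same junction tree as the original one. For $j\notin S$, we define

$$g_a(S)=\Pr(a\mid e,U_S),\qquad \Delta_j(S)=\tfrac12\sum_b\bigl|\Pr(U_j=b\mid e,U_S)-\theta^0_j(b)\bigr|.$$

One propagation in the pinned network yields these quantities for all $a$ and $j$. To see this for $\Delta_j$, let row $j$ be $p(B\mid\pi)$. If the parents are in $\pi$, then $U_j=B$. The event that they are not in $\pi$ and that $e$ holds does not depend on $U_j$. Hence

$$\Pr(U_j=b\mid e,U_S)-\theta^0_j(b)=\Pr(b,\pi\mid e,U_S)-\theta^0_j(b)\Pr(\pi\mid e,U_S).$$

Without pinning, $\Pr(U_j=b\mid e)$ equals $x_0(1-s)/(x_0-s)$, where $x_0=\theta^0_j(b)$ and $s$ is the vertical asymptote of the parameter's one-way sensitivity functions. This is the threshold $p_{CD}$ of [20].

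We write $T$ for the cost of a full propagation, including the computation of all family marginals, so that $N,m\le T$. A posterior sample of $U$ also costs $O(T)$: we sample the variables from the junction tree, read off $U_j$ for the rows that were used, and draw the other $U_j$ from their priors. Arithmetic operations and random draws have unit cost, and $\tilde O$ suppresses polylogarithmic factors.

## 3 BOUNDING THE NUMBER OF INFLUENTIAL PARAMETERS

We assign two scores to each row. The first measures its influence on the evidence, and the second its influence on an output. Both are evaluated after a random part of the network has been pinned.

### 3.1 ESTABLISHING THE BOUND

Let $\tau$ be uniform on $[\frac12,\frac34]$ and let $\omega_1,\dots,\omega_N$ be uniform on $[0,1]$, all independent of each other and of $U$. Let $R=\{i:\omega_i\le\tau\}$. Writing $S+j$ and $S-j$ for the addition and removal of a row, we define

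$$G_j=g_a(R+j)-g_a(R-j),\qquad \alpha_j=\mathbb E\,\Delta_j(R-j),\qquad \beta_j(a)=\tfrac12\,\mathbb E|G_j|.$$

Note that $\alpha_j$ does not depend on the output.

**Example 3.1** Consider two uniform binary roots, no evidence, and the output that the roots are equal. Its sensitivity function is $\frac12+2(x_1-\frac12)(x_2-\frac12)$, so both sensitivity values are zero. Yet $|G_1|=\frac12$ whenever the second root is pinned, which happens with probability $\frac58$. Hence $\beta_1(a)=\frac5{32}$, and the score detects the interaction. □

We first show that few scores can be large. Let $\Psi(S)$ be the variance of $g_a(S)$ given $e$. Since $g_a(S)$ is a conditional expectation of $1_a$, we have $0\le\Psi\le p_a(1-p_a)$ and

$$\mathbb E\bigl(g_a(S')-g_a(S)\bigr)^2=\Psi(S')-\Psi(S)\quad\text{for } S\subseteq S'.\tag{3}$$

**Lemma 3.1** *We have $\sum_j\alpha_j^2\le2H$ and $\sum_j\beta_j(a)^2\le p_a(1-p_a)$.*

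*Proof.* For any real function $\Phi$ on sets of rows, let $\phi(\tau)=\mathbb E[\Phi(R)\mid\tau]$. The expectation of $\Phi(R)$ is multilinear in the inclusion probabilities of the rows, so $\phi'(\tau)=\sum_j\mathbb E[\Phi(R+j)-\Phi(R-j)\mid\tau]$. Averaging over $\tau$ gives

$$\sum_j\mathbb E[\Phi(R+j)-\Phi(R-j)]=4\bigl(\phi(\tfrac34)-\phi(\tfrac12)\bigr)\le4(\max\Phi-\min\Phi).\tag{4}$$

First, let $\Phi(S)$ be the Kullback–Leibler divergence of the posterior of $U_S$ from its prior. The ratio of the two is at most $1/\Pr(e)$, so $0\le\Phi\le H$. For $j\notin S$, the chain rule and Pinsker's inequality give $\Phi(S+j)-\Phi(S)\ge2\,\mathbb E[\Delta_j(S)^2]$. By Jensen's inequality and (4), $2\sum_j\alpha_j^2\le4H$.

Next, let $\Phi=\Psi$. By (3), the $j$th term of (4) is $\mathbb E[G_j^2]\ge4\beta_j(a)^2$. This gives the second claim. □

Although the scores are averages over random pinnings, they bound the effect of a row in the context of *every* variation of the other rows.

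**Lemma 3.2** *For any variation $\theta$, any $c\in[0,1]$, any set $S$ and any $j\notin S$,*

$$\bigl|\mathbb E[(1_a-c)\,y_j(U_j)\,W_S]\bigr|\le z_j\,(\alpha_j+\beta_j(a))\,\Gamma(\theta^S).$$

*Proof.* Let $\widetilde W=\prod_{i\in S\cap R}(1+y_i(U_i)/\tau)$. Given $U$ and $\tau$, its mean is

$$\prod_{i\in S}\bigl(1-\tau+\tau(1+y_i(U_i)/\tau)\bigr)=W_S .$$

We may therefore replace $W_S$ by $\widetilde W$. Since $\tau\ge\frac12$, we have $|\widetilde W|\le\Gamma(\theta^S)$.

Let $\mathbb E'$ denote expectation conditional on $\tau$, $R$ and $U_{R-j}$. These determine $\widetilde W$, because $j\notin S$. By first conditioning on $U_j$ as well, we find

$$\mathbb E'[(1_a-c)\,y_j]=\mathbb E'[G_jy_j]+(g_a(R-j)-c)\,\mathbb E'[y_j].$$

As $\mathbb E'[G_j]=0$, we may subtract from $y_j$ the midpoint of its range in the first term. That term is thus at most $\frac12z_j\mathbb E'|G_j|$ in absolute value. As $y_j$ has mean zero under $\theta^0_j$, the second term is at most $z_j\Delta_j(R-j)$ in absolute value. Multiplying by $\Gamma(\theta^S)$ and taking expectations completes the proof. □

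For $\delta>0$, we now define

$$J(\delta)=\{j:\alpha_j>\delta\},\qquad L_a(\delta)=\{j:\beta_j(a)>\delta\}.$$

**Theorem 3.3** *In any network,*

$$|J(\delta)|\le\frac{2\ln(1/\Pr(e))}{\delta^2},\qquad |L_a(\delta)|\le\frac{p_a(1-p_a)}{\delta^2}.$$

*For every output $a$, every $K\supseteq J(\delta)\cup L_a(\delta)$ and every variation $\theta$ with $\Pr_\theta(e)>0$,*

$$|f_a(\theta)-f_a(\theta^K)|\le\delta\,\bigl(\Gamma(\theta)-\Gamma(\theta^K)\bigr)\,\frac{\Pr(e)}{\Pr_\theta(e)}.\tag{5}$$

*In particular, $|f_a(\theta)-f_a(\theta^K)|\le\delta\exp(3D)$ whenever $d(\theta)\le D$, however many rows are varied.*

*Proof.* The size bounds follow from Lemma 3.1. Any value of $U$ that is possible under $\theta$ is possible under $\theta^K$, so $c=f_a(\theta^K)$ is defined. Consider $\mathbb E[(1_a-c)W_S]$ as $S$ grows from $K$ to the set of all rows, one row at a time. By (2), this quantity starts at zero and ends at

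$$\bigl(f_a(\theta)-f_a(\theta^K)\bigr)\,\Pr{}_\theta(e)/\Pr(e).$$

We have $W_{S+j}-W_S=y_j(U_j)W_S$. By Lemma 3.2, adding a row $j\notin K$ therefore changes the quantity by at most

$$2\delta z_j\Gamma(\theta^S)=\delta\bigl(\Gamma(\theta^{S+j})-\Gamma(\theta^S)\bigr).$$

Summing gives (5). If $d(\theta)\le D$, then (1) and (2) give $\Gamma(\theta)\le\exp(2D)$ and $\Pr_\theta(e)/\Pr(e)\ge\exp(-D)$. □

The next example shows that both size bounds are optimal up to constant factors, for any way of selecting rows.

**Example 3.2** Let $\delta\le\frac1{18}$. Take an odd number $n$ of uniform roots with values $\pm1$, and deterministic variables that compute their sum $Y$. The output is $Y>0$ and the evidence is $|Y|\ge\mu n$. Fixing one root at $+1$ is a variation with $\Gamma=5$. By symmetry, it leaves $\Pr(e)$ unchanged and raises the output probability by $\mathbb E|Y|/(2n)$. If this exceeds $4\delta$, then any set $K$ satisfying (5) contains all $n$ roots.

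For $\mu=0$ we have $H=0$, and the second and fourth moments of $Y$ give $\mathbb E|Y|\ge\sqrt{n/3}$. All roots are then needed whenever $n<1/(192\delta^2)$.

For $\mu=9\delta$, all roots are needed for every $n$, and $H\to\infty$ with $n$. Suppose that $\mu^2n\ge2$. Independent roots with mean $2\mu$ produce the evidence with probability at least $\frac12$, by Chebyshev's inequality. Their divergence from the prior is at most $4\mu^2n$. The data-processing inequality gives $H/2-\ln2\le4\mu^2n$, so $H\le9\mu^2n$. Hence $|K|\ge H/(729\delta^2)$. □

Two other features of (5) are also necessary. First, shifts must be measured relative to the original values. In a disjunction of $n$ causes of probability $1/n$ each, all $n$ sensitivity values exceed $\frac13$, while $H=0$. Second, the factor $\Gamma$ must grow exponentially with the number of varied rows. For a binary variable with uniform rows and $k$ uniform binary roots as parents, each of its $2^k$ rows determines the variable once the $k$ parents are fixed suitably.

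### 3.2 THE FEASIBILITY OF LOCATING THE PARAMETERS

There are $mN$ scores $\beta_j(a)$, which is too many to estimate one by one. We therefore let each propagation test a random group of rows for all outputs together. Let $0<\delta\le\frac13$. We label the rows with distinct non-zero strings of $\ell=\lceil\log_2(N+1)\rceil$ bits, and put

$$\Lambda=\ln(1/\delta),\qquad\kappa=\frac{\delta}{256\,\ell\Lambda}.$$

A *trial* consists of the following steps.

1. Draw $U$ from its posterior, and draw $\tau$, $\omega$ and $R$ as before. Independently, draw $\lambda\in[\delta,1]$ with density $1/(\Lambda\lambda)$, and put $q=\kappa\lambda$.
2. Let $Q=\{i:\tau<\omega_i\le\tau+q\}$. For $h=1,\dots,\ell$, let $Q_h$ contain the rows in $Q$ whose $h$th bit is one.
3. Propagate with $R$ pinned, and with $R\cup Q_h$ pinned for each $h$.
4. For each row $j$, record $\Delta_j(R)/(1-\tau)$ if $j\notin R$, and zero otherwise.
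5. For each output $a$, form the string whose $h$th bit is one iff $|g_a(R\cup Q_h)-g_a(R)|>\lambda/2$. If it is the label of a row $j\in Q$, cast a vote for $(a,j)$.

After a number of independent trials, $\hat J$ consists of the rows whose average record exceeds $\frac34\delta$. The set $\hat L_a$ consists of the rows $j$ for which $(a,j)$ received a vote in more than a fraction $\kappa\delta/(2\Lambda)$ of the trials.

**Theorem 3.4** *Let $0<\gamma\le\frac12$. For any network and any evidence,*

$$O\bigl(\delta^{-2}\ln^2(1/\delta)\,\ln^2N\,\ln(mN/\gamma)\bigr)$$

*propagations, and time $\tilde O(T/\delta^2)$ in total, suffice to ensure with probability at least $1-\gamma$ that*

$$J(\delta)\subseteq\hat J\subseteq J(\delta/2)\quad\text{and}\quad L_a(\delta)\subseteq\hat L_a\subseteq L_a(\delta/64)\ \text{ for all outputs } a.$$

*Proof.* We use the Chernoff bound in the following form. For a variable with values in $[0,4]$, comparing the average of $O(\mu^{-1}\ln(1/\gamma'))$ independent copies with $\mu$ distinguishes a mean of at least $\frac54\mu$ from a mean of at most $\frac34\mu$, with error probability at most $\gamma'$.

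The record of row $j$ lies in $[0,4]$. Given $\tau$, the event $j\notin R$ has probability $1-\tau$ and is independent of $U$ and $R-j$. The record thus has mean $\alpha_j$, and the Chernoff bound applies with $\mu=\frac34\delta$.

Now fix $a$ and $j$, and condition on $\lambda$ and on the event $j\in Q$. Since $\tau+q\le1$, this event has probability $q$ whatever the values of $U$, $\tau$ and $(\omega_i)_{i\ne j}$. These variables, and hence $G_j$, therefore keep their original distribution. Moreover, $R=R-j$.

For a bit position $h$, let $S_u=\{i\neq j:\omega_i\le u\}$ if the $h$th bit of $j$ is zero, and let $S_u$ be this set with $j$ added otherwise. In both cases $S_\tau\subseteq R\cup Q_h\subseteq S_{\tau+q}$. With $\xi_h=g_a(R\cup Q_h)-g_a(S_\tau)$, the difference inspected in step 5 is

$$g_a(R\cup Q_h)-g_a(R)=\begin{cases}\xi_h&\text{if the bit is zero,}\\ G_j+\xi_h&\text{if the bit is one.}\end{cases}$$

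Let $\psi(u)=\mathbb E\,\Psi(S_u)$, which lies in $[0,\frac14]$. All sets involved are independent of $U$, so (3) gives

$$\mathbb E[\xi_h^2]\le4\int_{1/2}^{3/4}\bigl(\psi(u+q)-\psi(u)\bigr)\,du\le4\int_{3/4}^{3/4+q}\psi(u)\,du\le q .$$

The interference from the other rows in the group is thus small, regardless of $H$. Below we use only that $\mathbb E[\xi_h^2]\le2q$.

The pair $(a,j)$ receives a vote if $|G_j|>\lambda$ and $|\xi_h|\le\lambda/2$ for all $h$. By Markov's inequality, the latter condition fails with probability at most $8\ell\kappa/\lambda$. We now remove the conditioning. The density of $\lambda$ multiplied by $q$ is the constant $\kappa/\Lambda$, so the probability $P$ of a vote satisfies

$$P\ge\frac\kappa\Lambda\int_\delta^1\Bigl(\Pr(|G_j|>\lambda\mid e)-\frac{8\ell\kappa}{\lambda}\Bigr)d\lambda\ge\frac\kappa\Lambda\Bigl(2\beta_j(a)-\delta-\frac{\delta}{32}\Bigr).$$

Conversely, fix a position $h$ at which the label of $j$ has a one. A vote requires $j\in Q$, together with $|G_j|>\lambda/4$ or $|\xi_h|>\lambda/4$. Hence

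$$P\le\frac\kappa\Lambda\int_\delta^1\Bigl(\Pr(|G_j|>\lambda/4\mid e)+\frac{32\kappa}{\lambda}\Bigr)d\lambda\le\frac\kappa\Lambda\Bigl(8\beta_j(a)+\frac\delta8\Bigr).$$

With $\mu=\kappa\delta/(2\Lambda)$, we find $P\ge\frac{31}{16}\mu$ if $\beta_j(a)>\delta$, and $P\le\frac12\mu$ if $\beta_j(a)\le\delta/64$.

A union bound over the $N$ rows and the $mN$ pairs shows that $O(\ell\Lambda^2\delta^{-2}\ln(mN/\gamma))$ trials suffice. Each trial takes one sample and $\ell+1$ propagations. It casts at most $m$ votes, and the votes are tallied by sorting. □

The procedure also applies to networks in which exact propagation is infeasible.

**Corollary 3.5** *For a network of any treewidth whose tables have total size $T_0$, sets as in Theorem 3.4 can be found in expected time $\tilde O\bigl(vT_0/(\delta^4\Pr(e))\bigr)$.*

*Proof.* We draw $U$ by rejection sampling. We replace each propagation by the frequencies in $n=\lceil\max\{1/(\kappa\delta),64v/\delta^2\}\rceil$ accepted samples of the unpinned $U_j$. For any pinned set $S$, the expected number of attempts per accepted sample is

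$$\mathbb E\Bigl[\frac1{\Pr(e\mid U_S)}\Bigr]=\sum_{u_S:\,\Pr(e\mid u_S)>0}\frac{\Pr(u_S)}{\Pr(e)}\le\frac1{\Pr(e)}.$$

The estimates add to $\xi_h$ an error with conditional mean zero and variance at most $1/(2n)\le q$, so $\mathbb E[\xi_h^2]\le2q$ still holds. The estimate of $\Delta_j$ lies in $[0,1]$ and has expected absolute error at most $\frac12\sqrt{v/n}\le\delta/16$. Both errors are within the margins of the preceding proof. □

## 4 APPLYING THE BOUND

We first return to the quantities studied in [20], and then address complete multi-way analyses.

### 4.1 BOUNDING SENSITIVITY VALUES AND ADMISSIBLE DEVIATIONS

Consider a parameter $x$ whose row lies outside $J(\delta)\cup L_a(\delta)$, with proportional co-variation. Wherever its one-way sensitivity function is defined on $[0,1]$, inequality (5) gives

$$|f_a(x)-p_a|\le2\delta\cdot\frac{|x-x_0|}{x_0(1-x_0)}\cdot\frac{x_0-s}{x-s},$$

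where the last factor is one if $\Pr(e)$ does not depend on $x$. In the general bound $p_a(1-p_a)/(x_0(1-x_0))$ on the sensitivity value [5, 19], the numerator can thus be replaced by $2\delta$ for all but $(2H+\frac14)/\delta^2$ rows.

An *admissible deviation* is a shift that preserves the most likely value of a variable $A$ [22]. Let $K$ be the union of $J(\delta)$ and the sets $L_a(\delta)$ for all values $a$ of $A$. Since $\sum_ap_a=1$, we have $|K|\le(2H+1)/\delta^2$. Suppose that the most likely value leads all others by more than $2\delta\exp(3D)$. By Theorem 3.3, every joint variation of the rows outside $K$ with $d(\theta)\le D$ is then admissible. This is a network-independent, evidence-dependent property of the kind asked for in [20].

The bound also extends over evidence profiles. For any distribution over profiles with mean surprisal $\bar H$, the expected size of $J(\delta)\cup L_a(\delta)$ is at most $(2\bar H+\frac14)/\delta^2$. At most $(2\bar H+\frac14)/(\eta\delta^2)$ rows are therefore selected for a fraction $\eta$ or more of the profiles. If the profiles are drawn from the network itself and concern $n$ fixed variables, then $\bar H$ is their entropy and is at most $n\ln v$. For typical evidence, the number of influential rows thus grows at most linearly with the number of observations.

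### 4.2 ANALYSING ALL OUTPUTS AT ONCE

A *$k$-way variation of radius $\rho$* shifts at most $k$ parameters from different rows, each by at most $\rho$ in log-odds, with proportional co-variation. To *analyse* a class of variations to within $\varepsilon$ is to return, for every output, the maximum and the minimum of $f_a$ over the class with error at most $\varepsilon$, together with variations in the class that attain them up to $\varepsilon$. This includes an approximate form of parameter tuning, whose unrestricted exact form is NP-hard already for polytrees [14].

**Theorem 4.1** *Let $0<\varepsilon\le1$. Each of the following can be achieved with probability at least $0.9$.*

*(i) For fixed $k$ and $\rho$, all $k$-way variations of radius $\rho$ can be analysed to within $\varepsilon$ in time*

$$\bigl(T+m(1+H)^k\bigr)\cdot\mathrm{poly}(v,1/\varepsilon,\ln T).$$

*(ii) For fixed $D$, $\varepsilon$ and $v$, all variations with $d(\theta)\le D$, of any number of rows, can be analysed to within $\varepsilon$ in time $\tilde O(T+m(1+H)^k)$, where $k=\lceil4D^2\exp(2D)/\varepsilon^2\rceil$.*

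*Proof.* In case (i), put $D=k\rho$. We apply Theorem 3.4 with $\delta=\frac14\varepsilon\exp(-3D)$ and $\gamma=0.05$. This gives sets $K_a=\hat J\cup\hat L_a$ of size at most $(8H+1024)/\delta^2$. Both classes are closed under $\theta\mapsto\theta^{K_a}$. By Theorem 3.3, restricting the variations to $K_a$ therefore changes the extremes of $f_a$ by at most $\varepsilon/4$. We next reduce the restricted class to a short list of candidates.

In case (i), $f_a$ is a quotient of linear functions in each separate parameter, with a positive denominator, and so is monotone in it. The extremes are thus attained with every varied parameter at an end of its interval. This leaves at most $(2v|K_a|+1)^k$ candidates.

In case (ii), we use Maurey's sampling argument [17]. Let $\theta$ vary rows in $K_a$ only. Put $\varphi_j=\ln(1+y_j)-\min_b\ln(1+y_j(b))$ and $F=\sum_j\varphi_j(U_j)$. Then $0\le F\le D$, and by (2),

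$$f_a(\theta)=\mathbb E[1_a\exp F]\,/\,\mathbb E[\exp F].$$

Since $\varphi_j=\int_0^{d_j}1[\varphi_j>u]\,du$, the function $F/D$ is a convex combination of zero and of indicators $1[U_j\in\mathcal B]$, with $j\in K_a$ and $\mathcal B$ a set of values. Draw $k$ terms independently from this combination, and let $F'$ be $D$ times their average. For each value of $U$, $F'$ has mean $F$ and variance at most $D^2/(4k)$. Some draw therefore has $\mathbb E|F'-F|\le D/(2\sqrt k)$.

Writing $F'=\sum_j\varphi'_j(U_j)$, we define $\theta'_j\propto\theta_j^0\exp\varphi'_j$. Then $d(\theta')\le D$, and

$$|f_a(\theta')-f_a(\theta)|=\frac{\bigl|\mathbb E[(1_a-f_a(\theta))(\exp F'-\exp F)]\bigr|}{\mathbb E[\exp F']}\le\frac{D\exp D}{2\sqrt k}\le\frac\varepsilon4 .$$

There are at most $(2^v|K_a|+1)^k$ such candidates $\theta'$.

In both cases, we evaluate the candidates by estimating the two expectations in (2) from one common set of posterior samples. By (1), all weights lie in $[\exp(-D),\exp D]$. An error of $\varepsilon\exp(-D)/16$ in each expectation thus gives an error of at most $\varepsilon/4$ in their quotient. By Hoeffding's inequality and a union bound, $O(\varepsilon^{-2}\ln T)$ samples achieve this for all outputs and candidates with probability $0.95$. Each candidate costs $O(k)$ operations per sample.

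For each output, we return the candidates with the largest and the smallest estimate. The restriction loses at most $\varepsilon/4$, the passage to candidates at most $\varepsilon/4$, and the estimation at most $\varepsilon/2$. □

### 4.3 THE OPTIMALITY OF THE RUNNING TIME

The Strong Exponential Time Hypothesis [11], in its randomised form, states that for every $\eta>0$ there is a clause width for which satisfiability of CNF formulas in $n$ variables cannot be decided with bounded error in time $O(2^{(1-\eta)n})$. We show that it precludes a polynomial improvement of the term $m(1+H)^k$, at every polynomial growth rate of the surprisal.

**Theorem 4.2** *Fix $k\ge1$, $\sigma>0$ and $0<\eta<1$. Under this hypothesis, no bounded-error algorithm analyses all $k$-way variations of radius $\ln2$ to within $\varepsilon$ in time*

$$\Bigl(T+\bigl(m(1+H)^k\bigr)^{1-\eta}\Bigr)\cdot\mathrm{poly}(v,1/\varepsilon,\ln T),$$

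*even for polytrees with $H=\Theta(m^\sigma)$.*

*Proof.* We use the split-and-list method of Williams [23]. Consider a formula with $n$ variables and $w=n^{O(1)}$ clauses. We divide its variables into a block $0$ of size $n_0$ and blocks $1,\dots,k$ of size $n_1=\sigma n_0+O(1)$ each. For an assignment $u$ to a block and for $c\in\{1,\dots,2w\}$, let $u[c]=0$ if $c\le w$ and $u$ satisfies clause $c$, and let $u[c]=1$ otherwise. Assignments $u_0,\dots,u_k$ to the blocks together violate

$$V=\sum_{c\le w}\prod_{i=0}^k u_i[c]$$

clauses. The network has the following variables.

- A variable $C=(c,\zeta_1,\dots,\zeta_k,\chi_0,\dots,\chi_k)$ ranges over $\{1,\dots,2w\}\times\{\pm1\}^{2k+1}$. We identify this set with a cyclic group, and let $C$ be the sum of $k+1$ uniform roots. It then remains uniform under any variation of $k$ rows.
- For each assignment $u$ to a block $i\ge1$, there is a uniform root $X_u\in\{\pm1\}$. A deterministic child of $X_u$ and $C$ reports whether $X_u$ equals $\phi_u(C)=\zeta_i\,\chi_i^{1-u[c]}$. The evidence is that all these reports are positive.
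- For each assignment $u$ to block $0$, a deterministic child $A_u$ of $C$ has the value $\pm\,\zeta_1\cdots\zeta_k\,\chi_0^{1-u[c]}$, with the minus sign iff $c\le w$. The outputs are the values $A_u=1$.

This network is a polytree, with $m=2^{n_0}$, $H=k2^{n_1}\ln2$ and $v=O(w)$. Both its construction and a propagation take time $(2^{n_0}+2^{n_1})\,n^{O(1)}$.

Deterministic rows cannot be varied. A $k$-way variation of radius $\ln2$ thus amounts to giving at most $k$ of the roots $X_u$ a mean $\mu_u\in[-\frac13,\frac13]$. Let $\langle\cdot\rangle$ denote the uniform average over $C$. For the output $A_{u_0}=1$, we have

$$2f(\theta)-1=\frac{\bigl\langle A_{u_0}\prod_u(1+\mu_u\phi_u)\bigr\rangle}{\bigl\langle\prod_u(1+\mu_u\phi_u)\bigr\rangle}.$$

Averaging over the signs $\zeta_i$ shows that the numerator vanishes unless exactly one root $X_{u_i}$ is varied for each block $i\ge1$. In that case the denominator is one. The average of $\chi_i^{1-u_i[c]}$ over $\chi_i$ is $u_i[c]$, so

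$$2f(\theta)-1=\mu_{u_1}\cdots\mu_{u_k}\cdot\frac{w-V}{2w}.$$

The largest attainable output probability is therefore $\frac12+\frac14 3^{-k}$ if the formula is satisfiable, and is smaller by at least $3^{-k}/(4w)$ otherwise. An analysis with $\varepsilon=3^{-k}/(10w)$ decides which case holds.

Since $m(1+H)^k=\Theta(2^n)$, the stated running time is $O(2^{(1-\eta')n})$ for some $\eta'>0$ that depends on $k$, $\sigma$ and $\eta$ only. This holds for every clause width, contradicting the hypothesis. □

For $k\ge2$, all one-way sensitivity functions of the outputs in this network are constant. No selection based on their sensitivity values can therefore identify the parameters that matter.

## 5 CONCLUSIONS

The probability of the evidence was known to constrain the sensitivity function of a single parameter. We showed that it also constrains all parameters together. For bounded variations and a fixed accuracy, every output is governed by $O(\ln(1/\Pr(e)))$ rows that are shared by all outputs, and by a constant number of rows of its own. Polylogarithmically many propagations locate these rows for all outputs. The number of combinations left for a $k$-way analysis then depends on the surprisal of the evidence rather than on the size of the network, and under the Strong Exponential Time Hypothesis the resulting exponent is optimal.

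Our guarantees concern absolute errors, and the worst-case constants are large. Whether the procedure pays off on networks of present-day size remains to be studied experimentally. It also remains open whether the influential rows can be located deterministically at a comparable cost.
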